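# A short proof of the error expansion for kernel spatial prediction when $nh^d\to\infty$

Claude

*Autonomous unpublished manuscript*

Menezes, Ferreira and García-Soidán gave an expansion for the mean-squared error of the kernel predictor of a stationary process with smooth covariance, sampled at random locations. We prove it for all bandwidths with $h\to0$ and $nh^d\to\infty$, using only Taylor's formula, Chebyshev's inequality and bounded convergence. The error is taken either conditionally on the predictor being defined, or unconditionally with the nearest observation used when it is not. The condition $nh^d\to\infty$ is used in the original proof but omitted from its statement, and we show that no bandwidth sequence violating it can be admitted. For the conditional error, a short additional argument improves the remainder from $o(n^{-1}h^{2-d}+h^2)$ to $o(n^{-1}h^{2-d}+h^3)$.

**Keywords:** kernel predictor; random design; second-order stationarity.

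**AMS Subject Classification:** 62G05; 62M30.

## 1. Introduction

Spatial data are often collected in order to predict a process at sites where it has not been measured. Kriging does this with weights computed from a covariance model (see e.g. [1]). A kernel average of the nearby observations avoids fitting such a model, and it is natural to ask how accurate it is.

Menezes, Ferreira and García-Soidán [7, Theorem 3.1] addressed this question with an expansion of the mean-squared prediction error under a random design. They write the conditional error in terms of three random sums: a denominator, a diagonal sum and a sum over pairs of locations. The expectations of the last two are evaluated by multiplying Taylor expansions of the covariance and of the design density. Almost sure expansions of the three sums are then asserted by analogy with the proofs in [4], and substituted into the expectation of their ratio. We know of no other proof of this theorem, although we have not been able to consult the related article [8].

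The aim of this note is to replace that computation by two observations. First, a covariance function is even, so its gradient vanishes at the origin. The conditional error is therefore, to leading order, a quadratic form in a single vector, the weighted centroid of the rescaled locations. Second, this centroid is bounded and tends to zero in probability. No limit theorem for sums over pairs and no almost sure estimate is needed, and boundedness justifies taking the expectation of the ratio.

The statement in [7] needs one correction. Its hypotheses allow $nh^d$ to remain bounded, whereas its proof requires $nh^d\to\infty$. We assume the latter condition and show that the statement is false without it. Thus the theorem is proved for exactly those bandwidth sequences for which it is true. We also specify what happens when no location receives positive weight, a case left undefined in [7].

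The tools are classical. The mean and variance calculation for kernel sums goes back to Parzen [9], and the role of the centroid is familiar from the design bias of the Nadaraya–Watson estimator (see e.g. [3]). Doukhan and Lang [2], extending work of Collomb, control moments of a ratio by viewing it as a convex combination and expanding around the mean of the denominator. We use the first of these devices in the main proof and both in the refinement. Conditioning on a nonempty window appears in the study of moving averages under Poisson sampling by Lombardi and Schneider [6], and binomial calculations for indicator kernels appear in [10]. No result from these works is assumed below.

Section 2 lists the hypotheses. Section 3 contains the proof of the expansion, followed by the refinement. Appendix A, which is not needed for either proof, deals with empty windows and with the necessity of $nh^d\to\infty$.

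## 2. Hypotheses

Conditions H1–H7 are those of [7]. The first three concern the process and its domain.

- **(H1)** $\{Z(x):x\in D\subset\mathbb R^d\}$ has constant mean $\mu$ and covariance $\mathrm{Cov}[Z(x),Z(y)]=C(x-y)$.
- **(H2)** $C$ is of class $\mathcal C^3$ near $0$.
- **(H3)** $D$ is bounded and has positive volume.

The locations $\mathbf X=(X_1,\dots,X_n)$ are independent, with a common density $f$ that vanishes outside $D$. As is implicit in [7], the process is measurable and independent of $\mathbf X$.

- **(H4)** $f$ is bounded, and positive on $D$.
- **(H5)** $f$ is of class $\mathcal C^3$ near each point of $D$.

Neighbourhoods are taken in $\mathbb R^d$, as the calculations in [7] require, so the prediction points are interior to $D$. The remaining conditions concern the kernel and the bandwidth $h=h_n>0$.

- **(H6)** $K_d$ is a bounded probability density on $\mathbb R^d$ with compact support, $K_d(-z)=K_d(z)$ and $K_d(0)>0$.
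- **(H7)** $h\to0$ and $n^{-1}h^{2-d}\to0$.
- **(H8)** $N:=nh^d\to\infty$.

Condition H8 is the one used tacitly in [7]; see Remark 1.

## 3. Main results

Fix $x\in D$ and write

$$U_k=\frac{x-X_k}{h},\qquad W_k=K_d(U_k),\qquad S=\sum_{k=1}^nW_k .$$

The predictor, defined when $S>0$, and its mean-squared error are

$$\hat Z(x;h)=\frac1S\sum_{k=1}^nW_kZ(X_k),\qquad M=\mathrm E\Big[\big(Z(x)-\hat Z(x;h)\big)^2\,\Big|\,S>0\Big].$$

**Theorem 3.1:** *Under H1–H8, for every $x\in D$,*

$$M=\frac{2n^{-1}h^{2-d}}{f(x)^{2}}\sum_{i,j=1}^d m_{2,i,j}A_{1,i,j}(x)-\frac{4h^2}{f(x)^{2}}\sum_{i,j=1}^d m_{1,i,j}A_{2,i,j}(x)+o\big(n^{-1}h^{2-d}+h^2\big),\tag{1}$$

*where $m_{p,i,j}=\int z^{(i)}z^{(j)}K_d(z)^p\,dz$ and*

$$A_{2,i,j}(x)=\partial_iC(0)\,\partial_jf(x),\qquad A_{1,i,j}(x)=A_{2,i,j}(x)-\tfrac12f(x)\,\partial_i\partial_jC(0).$$

**Proof:** Since $C$ is even, its derivatives of orders one and three vanish at $0$. In particular, $A_{2,i,j}=0$. As $n^{-1}h^{2-d}=h^2/N=o(h^2)$, assertion (1) is equivalent to $M=o(h^2)$.

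Choose $R$ so that $K_d(z)=0$ for $|z|>R$, and define

$$T=\sum_{k=1}^nW_kU_k,\qquad V=T/S,$$

with $V=0$ if $S=0$. The centroid $V$ is a convex combination of points in the ball of radius $R$, so $|V|\le R$.

*Step 1: the error in terms of $V$.* Let $-\Lambda$ be the Hessian of $C$ at $0$. Taylor's formula reads $C(u)=C(0)-\frac12u^\top\Lambda u+o(|u|^3)$. Hence, uniformly for $|u|,|v|\le R$,

$$\begin{aligned}\mathrm E\big[(Z(x)-Z(x-hu))(Z(x)-Z(x-hv))\big]&=C(0)-C(hu)-C(hv)+C(hu-hv)\\&=h^2u^\top\Lambda v+o(h^3).\end{aligned}$$

Average this over $(u,v)=(U_k,U_l)$ with the weights $W_kW_l/S^2$, which are nonnegative and sum to one. On $\{S>0\}$ we obtain

$$\mathrm E\big[(Z(x)-\hat Z(x;h))^2\,\big|\,\mathbf X\big]=h^2\,V^\top\Lambda V+o(h^3),\tag{2}$$

with a remainder that is uniform in $\mathbf X$.

*Step 2: $V$ tends to zero.* For any bounded measurable $g$ with compact support, a change of variable gives

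$$\mathrm E\sum_{k=1}^n g(U_k)=N\int g(z)f(x-hz)\,dz=N\Big(f(x)\int g+O(h)\Big).\tag{3}$$

By independence and (3) applied to $g^2$, the variance of this sum is at most $\mathrm E\sum_kg(U_k)^2=O(N)$. Chebyshev's inequality then shows that $N^{-1}\sum_kg(U_k)\to f(x)\int g$ in probability. Taking $g=K_d$, and then the odd functions $g(z)=z^{(i)}K_d(z)$, we get

$$S/N\to f(x)>0,\qquad T/N\to0\qquad\text{in probability}.$$

Thus $\mathrm P(S>0)\to1$ and $V\to0$ in probability. Since $|V|\le R$, bounded convergence gives $\mathrm E[V^\top\Lambda V]\to0$. By (2),

$$M=h^2\,\frac{\mathrm E[V^\top\Lambda V]}{\mathrm P(S>0)}+o(h^3)=o(h^2).\tag{4}$$

□

**Remark 1:** The proof in [7] uses the relation $S=Nf(x)+o(N)$ almost surely, which implies $\mathrm P(S=0)\to0$. By H4 and H6, $\mathrm P(S=0)\ge(1-ch^d)^n$ for some $c>0$ and all large $n$. That relation therefore already forces H8. Under H1–H7 alone, Step 1 remains valid and gives $M=O(h^2)$, so the conditional error still tends to zero.

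**Remark 2:** The optimal bandwidth in [7, equation (2)] has $\sum_{i,j}m_{1,i,j}A_{2,i,j}(x)$ in its denominator. Under H1 and H2 this quantity is zero in every dimension, so that formula cannot be used.

The proof shows that both displayed terms of (1) are absorbed by its remainder. The next result goes beyond the statement in [7] and shows that the coefficient of the first term is nevertheless the correct one. Write $q(z)=z^\top\Lambda z$. Since $A_{1,i,j}(x)=\frac12f(x)\Lambda_{ij}$, this coefficient is

$$\kappa=\frac{2}{f(x)^2}\sum_{i,j=1}^dm_{2,i,j}A_{1,i,j}(x)=\frac1{f(x)}\int q(z)K_d(z)^2\,dz .$$

**Theorem 3.2:** *Under H1–H8, for every $x\in D$,*

$$M=\kappa\,n^{-1}h^{2-d}+o\big(n^{-1}h^{2-d}+h^3\big).$$

*In particular, $M\sim\kappa\,n^{-1}h^{2-d}$ if, in addition, $\Lambda\ne0$ and $nh^{d+1}=O(1)$.*

**Proof:** Let $\|\cdot\|_p$ denote the $L^p$ norm. By (3), $s:=\mathrm ES\sim Nf(x)$ and $\mathrm ET=O(Nh)$. Put $\delta=1-S/s$. Since $T=SV$, we have

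$$V=T/s+\delta V .$$

For the first term, independence gives $\mathrm E\,q(T)=n\,\mathrm E[W_1^2q(U_1)]+(1-n^{-1})\,q(\mathrm ET)$. Applying (3) to $g=qK_d^2$ yields

$$\mathrm E\,q(T/s)=\kappa/N+o(1/N)+O(h^2).$$

The same calculation with $|z|^2$ in place of $q(z)$ gives $\|T/s\|_2=O(N^{-1/2}+h)$.

For the second term, independence and (3) give

$$\mathrm E(S-s)^4\le n\,\mathrm E(W_1-\mathrm EW_1)^4+3(\mathrm{Var}\,S)^2=O(N+N^2),$$

so $\|\delta\|_4=O(N^{-1/2})$. Also $\|V\|_4\to0$, by Step 2 and bounded convergence. Hence $\|\delta V\|_2\le\|\delta\|_4\|V\|_4=o(N^{-1/2})$. By the Cauchy–Schwarz inequality,

$$\mathrm E\,q(V)-\mathrm E\,q(T/s)=O\big(\|\delta V\|_2\|T/s\|_2+\|\delta V\|_2^2\big)=o(N^{-1}+h^2).$$

Substitution in the first equality of (4) proves the expansion.

Finally, $\Lambda$ is positive semidefinite because $C(u)\le C(0)$. If $\Lambda\neq0$, then $q>0$ almost everywhere, and so $\kappa>0$. If $nh^{d+1}=O(1)$, then $h^3=O(n^{-1}h^{2-d})$. These two facts give the last assertion. □

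## Appendix A. Empty windows and the bandwidth condition

By a *completion* of the predictor we mean a rule that assigns it a value on $\{S=0\}$, depending on the data, $x$ and $h$, but not on the kernel. The unconditional error of a completed predictor is

$$M\,\mathrm P(S>0)+\mathrm E\big[(Z(x)-\hat Z(x;h))^2\,\mathbf 1_{\{S=0\}}\big].\tag{A1}$$

### A.1. *The unconditional error*

We consider the nearest observation, and also the convention $0/0=0$ that is usual in regression (see e.g. [5]).

**Proposition A.1:** *Assume H1–H8.*

*(i) If the predictor is completed by the observation nearest to $x$, its unconditional error satisfies (1).*

*(ii) If it is completed by $0$, its unconditional error satisfies (1) if and only if $(C(0)+\mu^2)\,\mathrm P(S=0)=o(h^2)$. This holds whenever $nh^d/\log n\to\infty$.*

**Proof:** By the proof of Theorem 3.1, the unconditional error satisfies (1) exactly when the second term of (A1) is $o(h^2)$.

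(i) Let $\rho=\min_k|X_k-x|$. By H3–H5, there is $c>0$ such that $\mathrm P(|X_1-x|\le t)\ge ct^d$ for $0<t\le\operatorname{diam}D$. Thus $\mathrm P(\rho>t)\le e^{-cnt^d}$ for all $t>0$, and integration gives $\mathrm E\rho^2=O(n^{-2/d})=o(h^2)$. Taylor's formula and $|C|\le C(0)$ show that $2(C(0)-C(u))\le c'|u|^2$ for some constant $c'$ and all $u\in D-D$. The second term of (A1) is therefore at most $c'\,\mathrm E\rho^2$.

(ii) Here the second term of (A1) equals $(C(0)+\mu^2)\,\mathrm P(S=0)$. By (3), $\mathrm P(W_1>0)\ge \mathrm EW_1/\sup K_d\ge ch^d$ for some $c>0$ and all large $n$, so $\mathrm P(S=0)\le e^{-cN}$. If $N/\log n\to\infty$, this is $o(n^{-2/d})$, and hence $o(h^2)$. □

### A.2. *Necessity of H8*

**Proposition A.2:** *Let $d\ge1$, and let $h$ be any bandwidth sequence satisfying H7 but not H8, for example $h=n^{-1/d}$. Then (1) fails for some model satisfying H1–H6. The same is true if $M$ is replaced by the unconditional error under any given completion.*

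**Proof:** Pass to a subsequence along which $N\to\lambda\in[0,\infty)$. Let $D$ be an open cube centred at $x=0$, let $f$ be uniform on $D$, and let $K_d$ be the indicator of $Q=(-\frac12,\frac12)^d$. Take

$$Z(t)=\xi\cos t^{(1)}+\eta\sin t^{(1)},$$

with $\xi,\eta$ independent standard normal variables. Then $C(u)=\cos u^{(1)}$, conditions H1–H6 hold, and $q(z)=(z^{(1)})^2$. As $N$ is bounded, the right-hand side of (1) is

$$\frac{h^2}{12Nf(0)}\,(1+o(1)).\tag{A2}$$

Recall that (2) does not require H8.

*Case $\lambda>0$.* Choose $D$ of volume $\lambda/3$, so that $Nf(0)\to3$ and (A2) is asymptotic to $h^2/36$. The binomial variable $S$ converges in law to a Poisson variable with mean $3$. For large $n$, given $S=j\ge1$, the coordinate $V^{(1)}$ is the mean of $j$ independent uniform variables on $(-\frac12,\frac12)$. Hence $\mathrm E[q(V)\mid S=j]=1/(12j)$. Keeping only $j=1,2,3$, we obtain from (2) that

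$$\liminf\frac{M\,\mathrm P(S>0)}{h^2}\ge\frac{e^{-3}}{12}\Big(3+\frac94+\frac32\Big)>\frac1{36},$$

because $e^3<81/4$. Both $M$ and (A1) are at least $M\,\mathrm P(S>0)$, so neither satisfies (1).

*Case $\lambda=0$.* Take $D=Q$. By (2), $M=O(h^2)=o(h^2/N)$, which contradicts (A2).

For a completed predictor, consider also the kernel $K_d^*(z)=\frac32\big(1-4(z^{(1)})^2\big)\mathbf 1_Q(z)$. It satisfies H6 and has $m_{2,1,1}=3/70$ instead of $1/12$. The two kernels have the same event $\{S=0\}$, and hence the same second term in (A1). If that term is infinite along a subsequence, (1) fails. Otherwise the two unconditional errors differ by $O(h^2)$, whereas (1) would make them differ by $\big(\frac1{12}-\frac3{70}+o(1)\big)h^2/N$. So (1) fails for at least one of the two kernels. □
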